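# Γ-robust traffic equilibrium problems with ellipsoidal uncertainty sets: hardness and approximation in the size of the network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krebs, Müller, and Schmidt (2022) minimize the worst-case gap of an uncertain linear complementarity problem. They obtain a convex counterpart for a ball with an $\ell_1$-budget Γ and a nonconvex one for a ball with at most Γ nonzero entries. We show that, for their traffic application, this order of difficulty is reversed once running time is measured in the size of the network instead of the number of routes. We consider acyclic networks with fixed demand and affine arc costs whose slopes have relative uncertainty $\delta\in(0,1]$. For the convex set, $\Gamma\ge2$, and $\delta=1$, as in their case study, it is NP-hard to approximate the optimal gap within a factor exponential in the number of arcs, even for two origin-destination pairs. This is sharp: there are fully polynomial approximation schemes for one pair and for every fixed $\delta<1$. Exact optimization remains NP-hard for one pair and every $\delta$, and semidefinite descriptions in terms of arc flows and minimal costs can require exponential size. In contrast, the nonconvex set admits a second-order cone counterpart of polynomial size for every fixed Γ.

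*Keywords:* robust optimization; linear complementarity problems; traffic equilibrium problems; inapproximability; extended formulations

## 1. Introduction

A linear complementarity problem (LCP) with uncertain data rarely has a solution that is valid in every scenario. The robust approach of Wu et al. (2011) and Xie and Shanbhag (2016) therefore requires feasibility in all scenarios and minimizes the largest complementarity gap. Krebs and Schmidt (2020) combine this approach with the budgets of Bertsimas and Sim (2004).

Krebs et al. (2022) treat two ellipsoidal variants. They derive a convex counterpart for the unit ball with an $\ell_1$-budget, whereas their counterpart for the ball with a cardinality constraint is nonconvex. They apply the convex model to the traffic equilibrium problem (TEP) on a network with five nodes. This model has a conic constraint for every route, so its size can be exponential in the number of arcs. For the nominal TEP, route enumeration is easily avoided by solving a convex quadratic program in the arc flows. We ask whether the tractability result of Krebs et al. (2022) can be improved in the same way.

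The closest results concern a single route in a network with given arc data. Maximizing a linear function plus a strictly concave function of another linear function is NP-hard, even over paths (Atamtürk and Gómez, 2017; see also Ahmed and Atamtürk, 2011). Related route choice problems and approximation schemes are studied by Nikolova et al. (2006) and Yang and Nikolova (2016). From this literature we take the encoding of Partition by a tangent to a concave function, and dynamic programming over a rounded resource. These results do not settle our question. In the robust TEP, the arc data depend on the flow that is being optimized, and a small change of this flow may repair a violated constraint. Other robust traffic models, such as those of Ordóñez and Stier-Moses (2010) and Beck et al. (2026), use different solution concepts. We know of no earlier classification of worst-case gap minimization in terms of the network size.

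Table 1 summarizes our results. The main one is Theorem 3. In the cost model of the case study of Krebs et al. (2022), and already for $\Gamma=2$, no polynomial-time algorithm achieves even an exponential approximation factor unless P = NP.

**Table 1.** Results for acyclic networks with $m$ arcs and the costs (1). FPTAS stands for fully polynomial-time approximation scheme and OD for origin-destination.

| Uncertainty set | Restriction | Lower bound | Upper bound |
|---|---|---|---|
| convex, $\Gamma\ge2$ | one OD pair, or fixed $\delta<1$ | NP-hard; lifts of size $2^{\Omega(m)}$ | FPTAS |
| convex, $\Gamma\ge2$ | two OD pairs, $\delta=1$ | NP-hard within $2^{\mathrm{poly}(m)}$ | route enumeration |
| nonconvex, fixed Γ | none | exponent $\Omega(\Gamma)$ under the exponential time hypothesis | $O(m^{\Gamma})$ conic constraints per OD pair |

Section 2 states the problem. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 concludes.

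## 2. Problem statement

We are given an acyclic network with arc set $A$, $m:=|A|$, and a set $P$ of OD pairs. Pair $p$ has demand $d_p>0$ and a nonempty set $R(p)$ of routes. Route flows $h$ induce arc flows $f=\Theta h$. In scenario $u$, route $r$ has cost

$$t_r(f,u):=\sum_{a\in r}\big(c_a+(1+\delta u_a)s_af_a\big)\tag{1}$$

with constants $c_a\ge0$, slopes $s_a\ge0$, and $\delta\in(0,1]$. The case study of Krebs et al. (2022) uses $\delta=1$. All data are rational and encoded in binary, and routes are not listed in the input. For an integer $\Gamma\ge1$, the uncertainty set $\mathcal U\subseteq\mathbb R^A$ is one of

$$\mathcal U^2_\Gamma:=\{u:\|u\|_2\le1,\ \|u\|_1\le\Gamma\},\qquad \mathring{\mathcal U}^2_\Gamma:=\{u:\|u\|_2\le1,\ |\operatorname{supp}u|\le\Gamma\}.$$

Both sets contain the unit vectors $e^a$. They are closed under changing signs and decreasing absolute values of entries. With $\sigma(v):=\max_{u\in\mathcal U}u^\top v$, the worst-case total cost is the convex function

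$$H(f):=\sum_{a}(c_af_a+s_af_a^2)+\delta\,\sigma\big((s_af_a^2)_a\big).$$

The robust counterpart, whose conic form is Problem (29) in Krebs et al. (2022), is

$$\begin{aligned}\min_{h,\tau\ge0}\quad&H(f)-\sum_pd_p\tau_p\\ \text{s.t.}\quad&f=\Theta h,\qquad \sum_{r\in R(p)}h_r\ge d_p,\quad p\in P,\\&t_r(f,u)\ge\tau_p,\quad r\in R(p),\ p\in P,\ u\in\mathcal U.\end{aligned}\tag{2}$$

We call its objective the *gap* and its optimal value OPT. A feasible point with gap at most $\rho$ is *$\rho$-robust*. A *$K$-approximation* is a rational feasible point, given by its nonzero entries, with gap at most $K\cdot\mathrm{OPT}$. The gap equals

$$\sum_p\sum_{r\in R(p)}h_r\big(t_r(f,0)-\tau_p\big)+\sum_p\tau_p\Big(\sum_{r\in R(p)}h_r-d_p\Big)+\delta\,\sigma\big((s_af_a^2)_a\big).\tag{3}$$

All terms are nonnegative at feasible points. In particular, the gap is at least $\delta s_af_a^2$ for every arc $a$.

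Let $b_r(f):=\min_{u\in\mathcal U}t_r(f,u)$ and $\tau_p(f):=\min_{r\in R(p)}b_r(f)$ denote the best-case costs. For $f\ge0$, the minimum is attained at some $u\le0$. Hence, increasing $f_a$ increases $b_r$ at a rate between $0$ and $s_a$. Problem (2) amounts to minimizing

$$G(f):=H(f)-\sum_pd_p\tau_p(f)$$

over the set $\mathcal F$ of arc flows that meet or exceed all demands. Since the network is acyclic, $\mathcal F$ is a projection of the usual multicommodity flow polyhedron. We omit the index $p$ if there is only one pair.

## 3. Intractable counterparts

### 3.1. Layered networks

A *layered network* consists of an arc $a_0=(o,v_0)$ and layers $A_1,\dots,A_k$, where $A_i$ contains $N\ge2$ parallel arcs from $v_{i-1}$ to $v_i$. The demand from $o$ to $v_k$ is $N$. Each layer arc has an integer weight $w_a$. A route $r$ is *balanced* if its total weight $w(r)$ is zero.

In a *partition network*, $N=2$ and the arcs of layer $i$ have weights $\pm w_i$. Routes then correspond to vectors $z\in\{\pm1\}^k$. Deciding whether a balanced route exists is the NP-complete problem Partition.

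For a layered network, let $W:=\max\{1,\sum_i\max_{a\in A_i}|w_a|\}$ and

$$\theta:=\frac1{10^5k^3W^3},\qquad\eta:=\theta W,\qquad\mu:=\frac{\theta^2}{300k^3},\qquad q:=\theta^2\sum_i\min_{a\in A_i}w_a^2.$$

Put $Y:=2(k+q)+\frac18$ and $y_0:=Y-\frac14$, so that $Y^2=y_0^2+k+q$. The cost data are

$$s_a:=1+\theta w_a,\quad c_a:=2-s_a+\frac{\delta s_a^2}{2Y}\quad(a\ne a_0),\qquad s_{a_0}:=\frac{y_0}N,\quad c_{a_0}:=N\sum_{a\in A}s_a.$$

The reference flow $f^0$ equals $N$ on $a_0$ and $1$ on all layer arcs. For a route $r$, let $y^r$ have entries $s_af^0_a$ on $r$ and zero elsewhere. Finally, define

$$Y_r:=\|y^r\|_2,\quad u^r:=-\frac{y^r}{Y_r},\quad\Delta_r:=\frac{(Y_r-Y)^2}{2Y},\quad T:=c_{a_0}+y_0+2k-\delta\frac{Y^2+y_0^2}{2Y}>0.$$

The arc $a_0$ dominates $y^r$. For this reason, a budget of two already lets all arcs of a route deviate.

**Lemma 1.** *Let $\mathcal U=\mathcal U^2_\Gamma$ with $\Gamma\ge2$, or $\mathcal U=\mathring{\mathcal U}^2_\Gamma$ with $\Gamma\ge k+1$. Every route $r$ satisfies $u^r\in\mathcal U$, $|Y_r-Y|\le\eta$, and*

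$$b_r(f^0)=t_r(f^0,u^r)=T+\delta\Delta_r.$$

*If $r$ is unbalanced, then $\Delta_r\ge\mu$. If $r$ is balanced, then $\Delta_r\le\mu/2$, and $\Delta_r=0$ in a partition network.*

*Proof.* The vector $y^r$ has $k+1$ nonzero entries, and $\|y^r\|_1\le y_0+k+\eta\le2y_0\le2Y_r$. Thus $u^r\in\mathcal U$, and $u^r$ is a best case by the Cauchy–Schwarz inequality. Moreover,

$$t_r(f^0,u^r)=c_{a_0}+y_0+2k+\delta\frac{Y_r^2-y_0^2}{2Y}-\delta Y_r=T+\delta\Delta_r.$$

We have $Y_r^2-Y^2=2\theta w(r)+q_r$ with $0\le q_r\le\eta^2\le\theta$, and $q_r=0$ in a partition network. Further, $2\le Y\le3k$ and $1\le Y_r\le4k$. Hence $|Y_r^2-Y^2|\le3\eta$ gives $|Y_r-Y|\le\eta$.

For an unbalanced route, $|Y_r^2-Y^2|\ge\theta$, so $\Delta_r\ge\theta^2/(49k^2\cdot6k)\ge\mu$. For a balanced route, $\Delta_r\le q_r^2\le\eta^4\le\mu/2$. □

### 3.2. One OD pair

We first show that changing the flow cannot hide a balanced route.

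**Theorem 1.** *Let $\mathcal U=\mathcal U^2_\Gamma$ with $\Gamma\ge2$, and fix a rational $\delta\in(0,1]$. Deciding whether a $\rho$-robust point exists is coNP-hard, even for series-parallel networks with one OD pair. In particular, computing OPT is NP-hard.*

*Proof.* Consider a partition network and let $G_0:=H(f^0)-2T$. If no route is balanced, Lemma 1 yields $\mathrm{OPT}\le G_0-2\delta\mu$. We show that $\mathrm{OPT}\ge G_0-\delta\mu$ otherwise. This suffices, since a rational $\rho$ strictly between these values can be computed in polynomial time.

Scaling a flow of value $F>2$ down to value $2$ lowers $H$ by at least $c_{a_0}(F-2)$. It lowers $2\tau(f)$ by at most $2(F-2)\sum_as_a=c_{a_0}(F-2)$. We may therefore restrict attention to the flows $f(x)$, $x\in[-1,1]^k$, that put $1\pm x_i$ on the arc of weight $\pm w_i$.

The vector $v:=(s_a(f_a^0)^2)_a$ satisfies $\|v\|_1=2y_0+2k\le2\|v\|_2$. Thus $v/\|v\|_2\in\mathcal U$. The total cost in this scenario is a convex minorant of $H$ that is tight at $f^0$. Its partial derivative at $f^0$ for a layer arc $a$ is

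$$2+s_a+\delta\Big(\frac1{2Y}+\frac2{\|v\|_2}\Big)s_a^2.$$

The coefficient of $s_a^2$ is less than one, so the two derivatives in a layer differ by at most $6\eta$. Consequently, $H(f(x))\ge H(f^0)-6\eta\|x\|_1$.

For a route $z$, we have

$$t_z(f(x),u^z)=T+\delta\Delta_z+\sum_i\gamma_{z,i}z_ix_i,\qquad\gamma_{z,i}:=s_a-\frac{\delta s_a^2}{Y_z},\tag{4}$$

where $a$ is the arc of $z$ in layer $i$. Let $\kappa:=1-\delta/Y\ge\frac12$. From $|s_a-1|\le\eta$ and $|Y_z-Y|\le\eta$, we get $|\gamma_{z,i}-\kappa|\le5\eta$. Since $\tau(f(x))\le t_z(f(x),u^z)$, every route $z$ gives

$$G(f(x))\ge G_0-2\delta\Delta_z-2\kappa z^\top x-16\eta\|x\|_1.\tag{5}$$

If $\|x\|_1\ge4\delta\eta^2$, choose $z$ with $z^\top x=-\|x\|_1$. As $\Delta_z\le\eta^2$ and $2\kappa-16\eta\ge\frac12$, the right-hand side of (5) is at least $G_0$.

Otherwise, choose a balanced $z$ with $z^\top x\le0$. This is possible because $-z$ is balanced whenever $z$ is. The right-hand side is then at least $G_0-64\delta\eta^3\ge G_0-\delta\mu$. □

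The next bound needs no complexity assumption. A *lift of size $l$* expresses a convex set as a linear image of an affine section of the cone of positive semidefinite $l\times l$ matrices. Up to a constant factor in size, this covers linear and second-order cone formulations. Let $\operatorname{xc}$ denote the least size of a lift. The *psd rank* of a matrix is the least $l$ such that its entries are $\operatorname{tr}(X_iX'_j)$ for positive semidefinite $l\times l$ matrices $X_i,X_j'$. We use the following facts (Fawzi et al., 2015, Theorems 2.12 and 3.3).

- If a set has a lift of size $l$, every finite matrix of slacks of valid affine inequalities at points of the set has psd rank at most $l+1$.
- For a polytope, $\operatorname{xc}$ equals the psd rank of its facet-vertex slack matrix.
- The matrices of a given format with psd rank at most $l$ form a closed set.

Let $\mathcal X_\rho$ be the set of pairs $(\Theta h,\tau)$ for which $(h,\tau)$ is $\rho$-robust. We allow $\rho=\infty$.

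**Theorem 2.** *Let $\mathcal U=\mathcal U^2_\Gamma$ with $\Gamma\ge2$, and let $\delta\in(0,1]$. For every graph $(\mathcal V,\mathcal E)$ with stable set polytope $S$, there is a partition network with $2(|\mathcal V|+|\mathcal E|)+3$ arcs such that $\operatorname{xc}(\mathcal X_\rho)\ge\operatorname{xc}(S)-1$ for all $\rho>G(f^0)$.*

*Proof.* We aggregate equations into one, as is done for knapsack polytopes by Pokutta and Van Vyve (2013). Take a sign variable $z_0$, one for each vertex, and one for each edge $e_j=\{v_j,v'_j\}$. Define $w$ by

$$w^\top z=\sum_j5^j\big(z_0+z_{v_j}+z_{v_j'}+z_{e_j}\big).$$

Each bracket has absolute value at most four, so $z$ is balanced if and only if all brackets vanish. Let $Z$ be the set of balanced routes. The map $z\mapsto((z_0+z_v)/2)_{v\in\mathcal V}$ sends the face $z_0=1$ of $\operatorname{conv}Z$ onto $S$. Thus $\operatorname{xc}(\operatorname{conv}Z)\ge\operatorname{xc}(S)$.

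For $z\in Z$, we have $Y_z=Y$. Hence $\gamma_{z,i}$ in (4) takes one of two positive values $\gamma_i^\pm$, according to the sign of $z_i$. Given a facet inequality $g^\top z\ge g_0$ of $\operatorname{conv}Z$, put $x_i:=2g_i/(\gamma_i^++\gamma_i^-)$. Then

$$t_z(f(\lambda x),u^z)=T+\lambda(g^\top z+C_g),\qquad z\in Z,$$

where $C_g:=\sum_ix_i(\gamma_i^+-\gamma_i^-)/2$ does not depend on $z$.

For every route,

$$t_z(f,0)-\delta\|(s_af_a)_{a\in z}\|_2\le b_z(f)\le t_z(f,u^z),$$

and the right-hand side is the linearization of the left-hand side at $f^0$. Unbalanced routes have $b_z(f^0)>T$. Therefore $\tau(f(\lambda x))=T+\lambda(g_0+C_g)+o(\lambda)$ as $\lambda\downarrow0$.

For small $\lambda$, the point $(f(\lambda x),\tau(f(\lambda x)))$ lies in $\mathcal X_\rho$. Its slack in the valid affine inequality $t_z(f,u^z)\ge\tau$ is $\lambda(g^\top z-g_0)+o(\lambda)$. After division by $\lambda$, the matrix of these slacks converges to the slack matrix of $\operatorname{conv}Z$. The three facts above give the claim. □

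Pelleriti and Pokutta (2026, Main Theorem 4) construct, for all large $n$, bounded-degree graphs on $n$ vertices with $\operatorname{xc}(S)=2^{\Omega(n)}$. This yields the following.

**Corollary 1.** *Under the assumptions of Theorem 2, there are partition networks with arbitrarily large $m$ and $\operatorname{xc}(\mathcal X_\rho)=2^{\Omega(m)}$ for all $\rho>G(f^0)$.*

**Remark 1.** Theorem 7 of Krebs et al. (2022) gives a lift of $\mathcal X_\rho$ of size $2^{O(m)}$. Route enumeration is thus optimal up to the constant in the exponent. The earlier bound $\operatorname{xc}(S)\ge2^{\Omega(n^{1/13})}$ for suitable graphs (Lee et al., 2015, Corollary 1.2) already excludes polynomial size.

### 3.3. Two OD pairs

For $\delta=1$, a very steep arc admits almost no flow but costs nothing in its best case. Routes through such an arc therefore impose constraints that their own OD pair cannot repair. We use these constraints to fix the flow of another pair.

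**Lemma 2.** *Let $\delta=1$ and let $\mathcal U$ be as in Lemma 1. Given a layered network and a rational $K\ge1$, one can compute in polynomial time a number $\rho\ge1$ and an acyclic instance with two OD pairs and $O(kN)$ arcs such that the following holds. If no route of the layered network is balanced, then $\mathrm{OPT}\le\rho$. Otherwise, every feasible point has gap larger than $K\rho$.*

*Proof.* With the sum taken over the layered network, define

$$\rho:=6+\sum_a\big(c_af_a^0+2s_a(f_a^0)^2\big),\quad V:=K\rho,\quad B:=T+\mu,\quad D:=\Big\lceil\frac{4V(2+5NB)}\mu\Big\rceil.$$

Slopes and constants that are not specified below are zero.

Pair 1 travels from a new node $o_1$ to $v_k$ and has demand $d_1:=D+N$. Add an arc $(o_1,o)$ with constant $D$. Add a *bypass* $a_*=(o,v_k)$ with constant $B$ and slope $D^{-2}$, and set $f^0_{a_*}:=D$. We call the bypass and all layer arcs *controlled*. Subdivide each controlled arc $a$ by a node $j_a$. The first part receives the constant. The second part receives the slope and keeps the name $a$.

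Pair 2 travels from a new node $o_2$ to a new node $j'$ and has demand $d_2:=D^3$. With one more node $j$, add

- the *gate* $(o_2,j)$ with slope $d_2^2$;
- arcs $(o_2,j')$ and $(j,j')$ with constant $2$;
- for each controlled arc $a$, an arc $(j,j_a)$ with constant $2-s_af_a^0\ge0$;
- arcs $(v_i,j')$ for $i=1,\dots,k$.

The network is acyclic, and these arcs create no new route for pair 1.

First, suppose that no route is balanced. Route pair 1 according to $f^0$. Let pair 2 send $1/d_2$ along $(o_2,j,j')$ and the rest along $(o_2,j')$. Put $\tau_1:=D+B$ and $\tau_2:=2-2/d_2$.

The constraints of pair 1 hold by Lemma 1 and the choice of the bypass. The two used routes of pair 2 cost at least $2$ in every scenario. Every other route of pair 2 starts with the gate, an arc $(j,j_a)$, and $a$. Since arc costs are nonnegative, its cost in every scenario is at least

$$d_2+2-\sqrt{d_2^2+(s_af_a^0)^2}\ge2-\frac2{d_2}.$$

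Thus the point is feasible. In the bound $H(f)\le\sum_a(c_af_a+2s_af_a^2)$, the layered network contributes $\rho-6$ and the other arcs contribute $Dd_1+BD+2d_2+4$. We also have $d_1\tau_1+d_2\tau_2\ge Dd_1+BD+2d_2-2$. Hence the gap is at most $\rho$.

Now consider any feasible point with gap at most $V$, and let $\xi:=V/D\le1/8$. Every term of (3) is at most $V$. The gate thus carries at most $\sqrt V/d_2\le\xi$. The arc $(o_2,j')$ then carries at least $d_2/2$, which implies $\tau_2\ge2-2V/d_2$.

For a controlled arc $a$, take the route of pair 2 whose only controlled arc is $a$. In the scenario that is $-1$ on the gate and zero elsewhere, its constraint reads $2+s_a(f_a-f_a^0)\ge\tau_2$. As $s_a\ge D^{-2}$, we obtain

$$f_a\ge f_a^0-2\xi\qquad\text{for every controlled arc }a.\tag{6}$$

Suppose pair 1 exceeds its demand by $\omega$. All its routes cost at least $D$, so it contributes at least $\omega\max\{D-\tau_1,0\}+\omega\tau_1\ge\omega D$ to (3). Hence $\omega\le\xi$. By (6), pair 1 sends at least $D-3\xi\ge D/2$ along the bypass route, whose nominal cost is at least $D+B$. Therefore

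$$\tau_1\ge D+B-2\xi.\tag{7}$$

It also follows that $a_0$ carries at most $N+4\xi$ and that each layer carries at most $N+5\xi$. Applying (6) to the other arcs of a layer gives $f_a\le(1+5N\xi)f_a^0$ for every layer arc, and this bound holds for $a_0$ as well. If $r$ were balanced, the scenario $u^r$ and Lemma 1 would yield

$$\tau_1\le D+(1+5N\xi)(B-\mu/2)\le D+B-\mu/2+5NB\xi.$$

This contradicts (7), because $(2+5NB)\xi\le\mu/4$. □

**Theorem 3.** *Consider Problem (2) with $\delta=1$ on acyclic networks with two OD pairs.*

*(a) Let $\mathcal U=\mathcal U^2_\Gamma$ with $\Gamma\ge2$, and let $\pi$ be any polynomial. Unless P = NP, no polynomial-time algorithm computes a $2^{\pi(m)}$-approximation.*

*(b) Under the exponential time hypothesis, there is a constant $c>0$ with the following property. For $\mathcal U=\mathring{\mathcal U}^2_\Gamma$ and every sufficiently large fixed Γ, no algorithm computes a $\mathrm{poly}(m)$-approximation in time $O(I^{c\Gamma})$, where $I$ is the input length.*

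*Proof.* The number of arcs in Lemma 2 does not depend on $K$, so we can choose $K$ as twice the claimed factor. The gap of the returned point is then at most $K\rho/2$ if no route is balanced, and larger than $K\rho$ otherwise. For partition networks, this proves (a).

For (b), combine the sparsification lemma (Impagliazzo et al., 2001) with the textbook reduction from 3-SAT. Under the hypothesis, there is $c_0>0$ such that Partition with $n$ numbers of $O(n)$ bits cannot be solved in time $O(2^{c_0n})$. Split the numbers into $k=\Gamma-1$ groups of size $\lceil n/k\rceil$, padding with zeros. Give layer $i$ one arc for each signed sum of group $i$. A balanced route exists if and only if the numbers can be partitioned. The instance from Lemma 2 has length $2^{n/k}\mathrm{poly}(n)$. For small $c$ and large Γ, the assumed algorithm would thus solve Partition in time $O(2^{c_0n})$. □

## 4. Tractable counterparts

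We now show that the restrictions in Theorem 3 are needed. Throughout, $0<\varepsilon\le1$.

A rational nominal equilibrium $\bar f$ can be computed in polynomial time by convex quadratic programming (Kozlov et al., 1980). If $s_a\bar f_a=0$ for all arcs, then $G(\bar f)=0$ and $\bar f$ is optimal. We exclude this case from now on.

Call functions $\hat\tau_p$ *admissible* if they are finite concave functions of $(s_af_a)_a$ and satisfy $0\le\hat\tau_p(f)\le\min_{r\in R(p)}t_r(f,0)$ for $f\ge0$. We then write $\hat G:=H-\sum_pd_p\hat\tau_p$. By (3), $\hat G(f)\ge\delta s_af_a^2$ holds on $\mathcal F$.

**Lemma 3.** *For admissible functions, $\hat G$ attains a positive minimum on $\mathcal F$. Given an oracle that evaluates them to any precision, a rational $f\in\mathcal F$ with $\hat G(f)\le(1+\varepsilon)\min_{\mathcal F}\hat G$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*

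*Proof.* Only flows with $\delta s_af_a^2\le H(\bar f)$ for all $a$ are relevant. The total flow of pair $p$ on routes without a positive slope can be reduced to at most $d_p$ without increasing $\hat G$. We may thus minimize over a polytope of polynomial encoding length.

A solution $\bar x$ and a feasible point $x$ of an LCP satisfy $(x-\bar x)^\top M(x-\bar x)\le x^\top(Mx+q)$. For the nominal TEP, the left-hand side is $\sum_as_a(f_a-\bar f_a)^2$. Hence, for every arc $a$,

$$\hat G(f)\ge s_a(f_a-\bar f_a)^2+\delta s_af_a^2\ge\delta s_a\bar f_a^2/2.$$

This gives a positive lower bound of polynomial encoding length. The claim follows by minimizing to the corresponding additive accuracy with the ellipsoid method (Grötschel et al., 1988, Section 4.3). □

### 4.1. The nonconvex uncertainty set

**Theorem 4.** *Let $\mathcal U=\mathring{\mathcal U}^2_\Gamma$. On acyclic networks, Problem (2) is equivalent to a second-order cone program with $O(m^2+|P|m^\Gamma)$ constraints. A $(1+\varepsilon)$-approximation can be computed in time $m^\Gamma$ times a polynomial in the input length and $\log(1/\varepsilon)$.*

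*Proof.* Here $\sigma$ is the Euclidean norm of the Γ entries of largest absolute value, which is a well-known norm (Argyriou et al., 2012). For $\chi\ge0$, linear programming duality and division by $\chi$ show that $\sigma(v)\le\chi$ holds if and only if there are $\alpha,\beta_a\ge0$ with

$$\Gamma\alpha+\sum_a\beta_a\le\chi,\qquad v_a^2\le\chi(\alpha+\beta_a),\quad a\in A.$$

For $\chi=0$, both conditions mean $v=0$. Together with $s_af_a^2\le v_a$, these conic constraints model $H$.

For nodes $j$ reachable from $i$, introduce variables $\ell(i,j)$. Require $\ell(i,i)=0$ and $\ell(i,j')\le\ell(i,j)+c_a+s_af_a$ for each arc $a=(j,j')$. These variables are bounded by the nominal distances, and the distances are feasible.

Let $p=(j_0,i_{l+1})$, and let $S$ consist of $l$ arcs $(i_1,j_1),\dots,(i_l,j_l)$, $1\le l\le\Gamma$, that occur in this order on a route of $p$. For every such $p$ and $S$, impose

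$$\tau_p+\delta\|(s_af_a)_{a\in S}\|_2\le\sum_{a\in S}(c_a+s_af_a)+\sum_{n=0}^l\ell(j_n,i_{n+1}).$$

If $\ell$ equals the distances, the right-hand side is the least nominal cost of a route containing $S$. Since $b_r(f)=t_r(f,0)-\delta\max_{S\subseteq r,\,|S|\le\Gamma}\|(s_af_a)_{a\in S}\|_2$, the system expresses $\tau_p\le\tau_p(f)$. The same enumeration evaluates $\tau_p(f)$, so Lemma 3 applies. □

**Remark 2.** Since $\mathcal U^2_1=\operatorname{conv}\mathring{\mathcal U}^2_1$, Theorem 4 also covers the convex set with $\Gamma=1$. The condition $\Gamma\ge2$ in Section 3 is therefore sharp. By Theorem 3(b), the linear growth of the exponent is necessary under the exponential time hypothesis.

### 4.2. Slopes that cannot vanish

The gap can be far smaller than the total cost, so a small relative error in route costs is not sufficient by itself. For $\delta<1$, we control its effect by bounding a dual flow.

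**Theorem 5.** *Let $\delta<1$. On acyclic networks, for both uncertainty sets and with Γ part of the input, a $(1+\varepsilon)$-approximation can be computed in time polynomial in the input length, $1/\varepsilon$, and $1/(1-\delta)$.*

*Proof.* Put $\vartheta:=\varepsilon(1-\delta)/(16m)$, $Q:=\lceil2m/\vartheta\rceil$, and $\hat\delta:=(1+\vartheta)\delta\le(1+\delta)/2$. Define

$$\hat\tau_p(f):=\min\Big\{\sum_{a\in r}\big(c_a+(1-\hat\delta v_a)s_af_a\big):r\in R(p),\ v\in\mathcal U,\ Qv\in\mathbb Z^A_{\ge0}\Big\}.$$

Dynamic programming evaluates this admissible function. A state consists of a node together with the sum, the sum of squares, and the number of nonzero values among the integers $Qv_a$ chosen so far.

For $y\ge0$, rounding a nonnegative maximizer of $v^\top y$ down to the grid loses at most $m\sigma(y)/Q$. Since $(1+\vartheta)(1-m/Q)\ge1$, we have $\hat\tau_p(f)\le\tau_p(f)$. Thus every $f\in\mathcal F$ yields a feasible point with gap $\hat G(f)$.

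Let $\hat f$ minimize $\hat G$, with value $\hat V$, and let $f^*$ minimize $G$. By Lemma 3 and rescaling of $\varepsilon$, it suffices to prove $\hat V\le(1+\varepsilon)\mathrm{OPT}$.

The function $\hat G$ is the maximum of a compact family of convex quadratics. By the minimax theorem, some convex combination $L$ of them has minimum $\hat V$ on $\mathcal F$. As $L\le\hat G$, this minimum is attained at $\hat f$. The combination has the form

$$L(f)=\sum_a\big(c_a(f_a-g_a)+(1+\delta u_a)s_af_a^2-s_af_a(g_a-\hat\delta g'_a)\big).$$

Here $0\le u_a\le1$, the flow $g\in\mathcal F$ distributes the demands over the routes in the combination, and $0\le g'\le g$ weights this flow by the grid vectors. Replacing $\hat\delta$ by $\delta$ turns $L$ into a minorant of $G$. With $\|f\|_s^2:=\sum_as_af_a^2$, we obtain

$$\hat V\le L(f^*)\le\mathrm{OPT}+\vartheta\delta\|f^*\|_s\|g\|_s.\tag{8}$$

To bound $g$, let $E:=\sum_a(1+\delta u_a)s_ag_a^2$. Substitution gives $L(g)\le E-(1-\hat\delta)\|g\|_s^2$. The optimality of $\hat f$ gives

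$$L(g)\ge\hat V+\sum_a(1+\delta u_a)s_a(g_a-\hat f_a)^2\ge E-4\|g\|_s\|\hat f\|_s.$$

Hence $\|g\|_s\le8\|\hat f\|_s/(1-\delta)$. Both $\delta\|\hat f\|_s^2$ and $\delta\|f^*\|_s^2$ are at most $m\hat V$. Thus (8) yields $\hat V\le\mathrm{OPT}+\varepsilon\hat V/2$, which proves the claim. □

### 4.3. Vanishing slopes and one OD pair

With one pair, we can solve a relaxation and then repair its solution by moving flow away from a heavily used route.

**Theorem 6.** *Let $\delta=1$. On acyclic networks with one OD pair, for both uncertainty sets and with Γ part of the input, a $(1+\varepsilon)$-approximation can be computed in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Let $d$ be the demand and put $\vartheta:=1/\lceil m^5/\varepsilon\rceil$. For $s_a>0$, let $\omega_a$ be the power of two with $\omega_a^2/4<s_a\le\omega_a^2$. Otherwise, let $\omega_a:=0$.

A route has *type* $(a_1,a_2)$ if it contains the distinct arcs $a_1,a_2$, if $\omega_{a_1}\ge\omega_{a_2}>0$, and if all its other arcs satisfy $\omega_a\le\omega_{a_2}$. Every route with at least two positive slopes has a type. For a given type, write $\omega_i:=\omega_{a_i}$, $\lambda:=\omega_2/\omega_1$, and $\zeta:=\vartheta\lambda/(8m)$. Its *grid* consists of all $v\in\mathcal U$ with

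$$v_{a_1}\in\zeta\lambda\,\mathbb Z_{\ge0},\qquad v_a\in\zeta\,\mathbb Z\cap[0,16m\lambda/\vartheta]\quad(a\ne a_1).$$

Let $\hat\tau(f)$ be the least value of $t_r(f,-v)$ over all routes $r$ and all $v$ that are some $e^a$ or belong to the grid of a type of $r$. The integers $v_a/\zeta$, $a\ne a_1$, are at most $128m^2/\vartheta^2$. We can therefore evaluate $\hat\tau$ by running the dynamic program of Theorem 5 for each type and choosing $v_{a_1}$ last, by binary search.

The function $\hat\tau$ is admissible, and $\hat G\le G$. Lemma 3 provides a flow $f$ with $0<V:=\hat G(f)\le(1+\varepsilon)\mathrm{OPT}$. Choose a rational $\nu>0$ with $V\le\nu^2\le2V$. Then $s_af_a^2\le\nu^2$ and $s_af_a\le\nu\omega_a$ for all arcs.

For a type, put $\alpha:=\vartheta\nu/\omega_1$ and $f':=f+\alpha(e^{a_1}+e^{a_2})$. We claim that

$$b_r(f')\ge\hat\tau(f)\quad\text{for every route $r$ of this type.}\tag{9}$$

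Let $y:=(s_af_a')_{a\in r}$. Then $y_{a_1}\ge\vartheta\nu\omega_1/4$, and all other entries are at most $2\nu\omega_2\le8\lambda y_{a_1}/\vartheta$. Let $v\ge0$ be supported on $r$ and maximize $v^\top y$ over $\mathcal U$. Let $\beta$ be the Euclidean norm of its entries outside $a_1$. Since $v_{a_1}\le1-\beta^2/2$, we have

$$y_{a_1}\le v^\top y\le\big(1-\beta^2/2+8m\lambda\beta/\vartheta\big)y_{a_1}.$$

Thus $\beta\le16m\lambda/\vartheta$, and $v$ can be rounded down to the grid. This rounding increases $t_r(f,-v)$ by at most $m\zeta\nu\omega_2=\vartheta\lambda\nu\omega_2/8$. On the other hand, $v_{a_1}+v_{a_2}\le\sqrt2$ implies

$$t_r(f',-v)-t_r(f,-v)\ge(2-\sqrt2)\,\alpha\omega_2^2/4\ge\vartheta\lambda\nu\omega_2/8.$$

This proves (9).

Next, decompose $f$ into at most $m$ routes, and let $r_0$ carry at least $d/m$. Its arcs satisfy $s_a\le m^2\nu^2/d^2$ and $s_af_a\le m\nu^2/d$. Consider each type with $\alpha\le\vartheta d$ that has a route $r$ with $t_r(f,0)\le\hat\tau(f)+m\nu\omega_1$. Move $\alpha$ units from $r_0$ to one such route, which shortest-path computations find. At most $m^2\vartheta d\le d/m$ units are moved in total, so the result $\tilde f$ lies in $\mathcal F$.

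We first bound best-case costs after the additions and before the removals.

- A route with at most one positive slope has $b_r\ge\hat\tau(f)$, because some $-e^a$ is its best case.
- A route of a type for which flow was moved has $b_r\ge\hat\tau(f)$ by (9).
- A route of a type without a sufficiently cheap route has $b_r\ge t_r(f,0)-m\nu\omega_1>\hat\tau(f)$.
- For a type with $\alpha>\vartheta d$, we have $\omega_1<\nu/d$. Then (9) gives $b_r\ge\hat\tau(f)-2\alpha\omega_1^2\ge\hat\tau(f)-2\vartheta\nu^2/d$.

The removals lower each $b_r$ by at most $m\cdot(m^2\nu^2/d^2)\cdot m^2\vartheta d$. Hence $\tilde f$ is feasible together with

$$\tilde\tau:=\max\{0,\ \hat\tau(f)-3m^5\vartheta\nu^2/d\}.$$

It remains to bound $H$. The constants on $r_0$ sum to at least $\hat\tau(f)-m^2\nu^2/d$. Each move thus increases $\sum_ac_af_a$ by at most $\alpha(m\nu\omega_1+m^2\nu^2/d)\le2m^2\vartheta\nu^2$. Each move also increases $\sqrt{s_a}f_a$ by at most $\vartheta\nu$, so all moves together increase $s_af_a^2$ by at most $3m^2\vartheta\nu^2$. Consequently,

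$$H(\tilde f)-d\tilde\tau\le V+(2m^4+6m^3+3m^5)\vartheta\nu^2\le(1+22\varepsilon)V.$$

Rescaling $\varepsilon$ completes the proof. □

## 5. Conclusion

The convex counterpart of Krebs et al. (2022) is tractable in the dimension of the LCP. For the TEP and $\Gamma\ge2$, this cannot be improved to tractability in the size of the network unless P = NP. On acyclic networks, the optimal gap has an FPTAS for one OD pair and for every fixed $\delta<1$. With $\delta=1$ and two pairs, even exponential factors are NP-hard to achieve. The nonconvex uncertainty set, in contrast, has a compact conic counterpart for every fixed Γ.

Two questions are left open. Our algorithms use acyclicity to describe the arc flows of cycle-free routes, and we do not know whether they extend to general networks. Moreover, our reductions use numbers with polynomially many bits, so they do not establish strong NP-hardness.
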